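# Robust output-feedback MPC for recurrent neural networks at undetectable setpoints: the order of the tube under small disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tube-based nonlinear model predictive controller (NMPC) of Ravasio, La Bella, Farina and Ballarino for recurrent neural networks needs the linearised model to be detectable on a whole box of neuron activations, and it confines the plant to that box. We remove both requirements for smooth activation functions, a stabilisable linearisation at the setpoint, and sufficiently small disturbances and initial estimation errors. Each setpoint is assigned a detectability order $r\in\{1,2,\dots,\infty\}$, which equals one exactly when the linearisation is detectable. For finite $r$ and a known disturbance bound $s$, an NMPC law with a small probing signal is recursively feasible, respects the constraints, and converges exponentially to a tube of radius $O(s^{1/r})$. If the disturbance can act in every state direction and no unobservable eigenvalue lies on the unit circle, no causal output-feedback law achieves a smaller order. Every finite $r$ occurs. For tanh networks whose input weights are nonzero and distinct up to sign, a linear-algebraic test decides whether $r$ is finite.

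## 1 Introduction

The state of a recurrent neural network (RNN) model is not measured, so a predictive controller built on it must account for estimation errors as well as disturbances. For linear models this is achieved by output-feedback tube MPC [2]. Ravasio, La Bella, Farina and Ballarino [1] carried the approach over to a class of RNNs by means of regional linear matrix inequalities (LMIs). Their main result [1, Theorem 9] establishes recursive feasibility, constraint satisfaction, and convergence of the output to a tube around the setpoint. Subsequent work has addressed offset-free tracking [3] and decentralised control [4].

The LMIs of [1] require the linearised network to be detectable at every point of a box of activations centred at the origin. The setpoint and the planned trajectories must lie in this box. A single undetectable operating point therefore excludes that point and all those beyond it. General nonlinear schemes rely on a stable observer or on incremental detectability for all admissible inputs. This includes the online estimation bounds of Köhler, Müller and Allgöwer [5] and the recent analysis of Schiller, Buschermöhle and Müller [6].

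It is known that exciting the input can compensate for a loss of observability. Coron [7] used time-varying output feedback, Shim and Teel [8] obtained semiglobal practical stabilisation, and signal injection and unobservable targets were studied in [9,10]. Under persistent disturbances a trade-off arises: weak excitation is hidden by the noise, while strong excitation moves the plant away from the setpoint. We are not aware of an earlier result that determines the best attainable accuracy.

Assuming smooth activations and a stabilisable linearisation at the setpoint, we make three contributions.

*(i)* We define a detectability order $r$ from Taylor coefficients of the model. The hypotheses of [1] imply $r=1$.

*(ii)* For every finite $r$ we obtain the guarantees of [1, Theorem 9], without locality constraints and with a tube of radius $O(s^{1/r})$. The initial estimate may lie in any compact subset of the largest possible region of attraction, provided that the bound $s$ and the initial error are small enough.

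*(iii)* We prove a matching lower bound for all causal output-feedback laws, when the disturbance can act in every state direction and no unobservable eigenvalue has modulus one.

Our smallness thresholds are not explicit. Where the LMIs of [1] are feasible, they keep the advantage of certifying a prescribed disturbance set.

Section 2 describes the model and defines $r$. Sections 3, 4 and 5 treat the observer, the probing control law and the NMPC law. Examples follow in Section 6 and conclusions in Section 7. All proofs are collected in Appendix A.

### Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B_\tau$ for the closed ball of radius $\tau$ at the origin, $\ominus$ for the Pontryagin difference, and $\overline{\lim}$ for the limit superior as $k\to\infty$. A *word* is a finite input sequence $\mathbf u=(u_0,\dots,u_{k-1})$, with $\|\mathbf u\|=\max_l\|u_l\|$. A matrix is Schur if its spectral radius is below one. A *causal law* is any deterministic rule giving $u(k)$ as a function of $y(0),\dots,y(k)$. In proofs, the constant $c$ may change from line to line.

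## 2 Problem statement

### 2.1 The plant model

We use the model class of [1],

$$
\begin{aligned}
x(k+1)&=A_xx(k)+B_uu(k)+D_ww(k)+B_\sigma\sigma(v(k)),\\
v(k)&=\tilde Ax(k)+\tilde Bu(k)+\tilde Dw(k),\\
y(k)&=Cx(k)+\eta(k),
\end{aligned}\tag{1}
$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$, $v\in\mathbb R^\nu$, and $\sigma$ acts componentwise. The constraints are $(u,y)\in\mathbb U\times\mathbb Y$.

**Assumption 1.** Each $\sigma_i$ is of class $C^\infty$ and has Lipschitz constant at most one.

This asks for more smoothness than the $C^2$ assumption of [1], but not for a sigmoidal shape.

**Assumption 2.** The sets $\mathbb U$ and $\mathbb Y$ are compact polytopes. The setpoint $\bar y=C\bar x$ corresponds to a disturbance-free equilibrium $(\bar x,\bar u)$, and $(\bar u,\bar y)$ is interior to $\mathbb U\times\mathbb Y$.

Except in Section 6, variables and constraints are translated so that $(\bar x,\bar u,\bar y)=0$. If $\bar v$ is the equilibrium value of $v$, the plant becomes

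$$
x(k+1)=f(x(k),u(k))+\xi(k),\qquad y(k)=Cx(k)+\eta(k),\tag{2}
$$

with

$$
f(x,u)=A_xx+B_uu+B_\sigma\big(\sigma(\bar v+\tilde Ax+\tilde Bu)-\sigma(\bar v)\big)
$$

and $\|\xi\|\le(\|D_w\|+\|B_\sigma\|\|\tilde D\|)\|w\|$. The map $f$ is globally Lipschitz.

**Assumption 3.** A number $s>0$ is known such that $\|\xi(k)\|\le s$ and $\|\eta(k)\|\le s$ for all $k$.

Put $\Sigma(v)=\operatorname{diag}(\sigma_i'(v_i))$ and $A(v)=A_x+B_\sigma\Sigma(v)\tilde A$. The linearisation at the setpoint has matrices $\bar A=A(\bar v)$ and $\bar B=B_u+B_\sigma\Sigma(\bar v)\tilde B$.

**Assumption 4.** The pair $(\bar A,\bar B)$ is stabilisable.

The smallest attainable tube radius is

$$
\varrho^\star(s)=\inf\ \sup_{\xi,\eta}\ \overline{\lim}\,\big(\|x(k)\|+\|u(k)\|\big).\tag{3}
$$

The infimum is over all causal laws and initial states, with no constraints imposed. The supremum is over all sequences allowed by Assumption 3. Thus (3) describes disturbances that can act in every state direction, as when $D_w=I$ and $\tilde D=0$.

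### 2.2 Output sensitivity and detectability order

Apply a word $\mathbf u$ of length $k$ to the disturbance-free plant, starting at the equilibrium. The sensitivity of $y(k)$ to the initial state is

$$
\Gamma_k(\mathbf u)=C\,A(v(k-1))\cdots A(v(0)).\tag{4}
$$

Let $E_+$ be the spectral subspace of $\bar A$ for the eigenvalues of modulus at least one.

**Definition 1.** For $j\ge1$, let

$$
\mathcal N_j=\{e\in\mathbb R^n:\ \Gamma_k(\mathbf u)e=O(\|\mathbf u\|^j)\text{ as }\mathbf u\to0,\text{ for every }k\ge0\},
$$

where the condition for $k=0$ means $Ce=0$. The *detectability order* $r$ is the least $j$ such that $\mathcal N_j\cap E_+=\{0\}$. If there is none, $r=\infty$.

**Lemma 1.** *Let Assumptions 1 and 2 hold.*

*(a) The order is $r=1$ if and only if $(\bar A,C)$ is detectable.*

*(b) The hypotheses of [1, Theorem 9] imply Assumption 4 and detectability of $(A(v),C)$ on the whole locality box of the observer. In particular, they imply $r=1$.*

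*(c) In the definition of $\mathcal N_j$ it suffices to take $k<n\binom{n+j}{j-1}$.*

Each $\mathcal N_j$ is therefore the kernel of a finite matrix of Taylor coefficients. For tanh networks, finiteness of $r$ can be read from the weights. Let $B_\sigma^{(i)}$ be the $i$-th column of $B_\sigma$, and let $\tilde A_i$, $\tilde B_i$ denote rows. Let $\mathcal H$ be the largest subspace of $\ker C$ that is invariant under $A_x$ and all the matrices $B_\sigma^{(i)}\tilde A_i$.

**Proposition 2.** *Let Assumption 2 hold, let $\sigma_i=\tanh$, and suppose that $\tilde B_i\ne0$ and $\tilde B_i\ne\pm\tilde B_l$ for all $i$ and $l\ne i$. Then $r<\infty$ if and only if $\bar A|_{\mathcal H}$ is Schur. If $\bar A|_{\mathcal H}$ has an eigenvalue of modulus greater than one, then $\inf_{s>0}\varrho^\star(s)>0$.*

The condition on $\tilde B$ and the independence argument in the proof come from the observability theory of Albertini and Sontag [11] and Albertini and Dai Pra [12].

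Suppose in addition that $CB_\sigma$ has no zero column. Then $\mathcal H\subseteq\ker\tilde A$, and the test becomes detectability of $(A_x,[C^\top\ \tilde A^\top]^\top)$, whatever the setpoint. It is as if the neuron inputs were measured.

## 3 Nonlinear observer design

Let $r<\infty$. Probing starts at a time $t_0$ and is repeated every $T$ steps. We set $t_i=t_0+iT$ and call $\{t_i,\dots,t_{i+1}-1\}$ *period $i$*. Given $R_0\le1/2$ with $s\le R_0^{r+1}$, the probing amplitude in period $i$ is

$$
R_i=\max\{2^{-i}R_0,\ (s/R_0)^{1/r}\}.\tag{5}
$$

Hence $R_i/2\le R_{i+1}\le R_i$ and $s\le R_0R_i^r$.

The observer is a set-membership estimator on a moving window. Put $N_{\rm o}=\lceil2\log_2(1/s)\rceil$. The window starts at $k_-=t_{i-N_{\rm o}}$ if $k$ belongs to a period $i>N_{\rm o}$, and at $k_-=0$ otherwise. At time $k$, find any sequence $\zeta(k_-),\dots,\zeta(k)$ such that

$$
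\|\zeta(l+1)-f(\zeta(l),u(l))\|\le s,\qquad \|y(l)-C\zeta(l)\|\le s\qquad(k_-\le l<k),\tag{6a}
$$

$$
\|\zeta(t_j)\|\le\epsilon R_j\qquad(k_-\le t_j\le k),\tag{6b}
$$

$$
\|\zeta(0)-\hat x_0\|\le\epsilon_0\qquad(\text{if }k_-=0),\tag{6c}
$$

and set $\hat x(k)=\zeta(k)$. Here $\hat x_0$ is the initial estimate and $\epsilon,\epsilon_0>0$ are design parameters. This is a feasibility problem, in general nonconvex, over $O(\log(1/s))$ steps.

The NMPC law will ensure the following initialisation condition:

$$
\text{every solution of (6a), (6c) on }[0,t_0]\text{ satisfies }\|\zeta(t_0)\|\le R_0^{r+1}.\tag{7}
$$

**Proposition 3.** *Let Assumptions 1–4 hold with $r<\infty$. There exist a word $\mathbf b=(b_0,\dots,b_{T_0-1})$, numbers $\beta,\epsilon_1\in(0,1)$ and an integer $T_1\ge T_0$ such that, for all $T\ge T_1$ and $c_u\ge1$, there is a constant $c_{\rm o}$ with the following property.*

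*Let $R_0$ be sufficiently small, $s\le R_0^{r+1}$ and $\epsilon\le\epsilon_1$. Suppose that (7) holds and that, for every $j<i$,*

$$
\begin{aligned}
\beta^{t_j-l}\|u(l)\|&\le\epsilon_1R_j&&(t_0\le l<t_j),\\
\|u(t_j+l)-R_jb_l\|&\le\epsilon_1R_j&&(0\le l<T_0),\\
\|u(t_j+l)\|&\le c_uR_j&&(0\le l<T).
\end{aligned}\tag{8}
$$

*Then, at each time $k$ of period $i$, any two solutions of (6) satisfy $\|\zeta(k)-\zeta'(k)\|\le c_{\rm o}R_0R_i$.*

In other words, probing at amplitude $R_i$ reduces the estimation error to a small fraction of $R_i$.

## 4 Controller design

### 4.1 The control law

Choose any $K$ for which $A_K=\bar A+\bar BK$ is Schur. Let $x^{\mathbf b}_l$ be the response of the linearised plant to $\mathbf b$ from the zero state. Define $a_l=b_l-Kx^{\mathbf b}_l$ for $l<T_0$, and $a_l=0$ for $l\ge T_0$. In period $i$ we apply

$$
u(k)=K\hat x(k)+R_i\,a_{k-t_i}+\upsilon(k).\tag{9}
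$$

This is a static law of the type used in [1], with an added probing term. The signal $\upsilon$ leaves room for the NMPC action.

**Proposition 4.** *Let Assumptions 1–4 hold with $r<\infty$. There exist $\epsilon>0$, $c_u\ge1$ and $T_2$ such that the following holds for every $T\ge T_2$, every sufficiently small $R_0$, and every $s\le R_0^{r+1}$.*

*Suppose that $\|x(0)-\hat x_0\|\le\epsilon_0$, that (7) holds, and that $\|\upsilon(k)\|\le R_0R_i$ in each period $i$. Then, under (9), problem (6) is always feasible, and $\|x(k)\|,\|u(k)\|\le c_uR_i$ in each period $i$.*

### 4.2 A limit for all control laws

The amplitudes (5) settle at a multiple of $s^{1/r}$. The next theorem gives conditions under which this order cannot be reduced, even by a law that knows the initial state exactly.

**Theorem 5.** *Let Assumptions 1–4 hold, and suppose that $(\bar A,C)$ has no unobservable eigenvalue on the unit circle. For every integer $j$ with $1\le j\le r$ there is $c>0$ such that*

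$$
\varrho^\star(s)\ge c\,s^{1/j}\qquad\text{for all sufficiently small }s.
$$

*Suppose also that $r<\infty$ and that $\begin{bmatrix}\mu I-\bar A&-\bar B\\ C&0\end{bmatrix}$ has full column rank whenever $|\mu|=1$. Then there are $\rho_0,c>0$ such that, for small $s$, every causal law that guarantees $\overline{\lim}(\|x\|+\|u\|)\le\rho_0$ has*

$$
\sup_{\xi,\eta}\overline{\lim}\,\|y(k)\|\ge c\,s^{1/r}.
$$

The hypothesis on the unit circle cannot be omitted. The plant $x^+=\tanh x+u+\xi$ with $C=0$ has $r=\infty$ at the origin, yet $u=0$ gives a tube of radius $O(s^{1/3})$.

## 5 MPC control design

### 5.1 The nominal prediction model and constraint tightening

Predictions use $\tilde x^+=f(\tilde x,\tilde u)$. For a margin $\tau>0$, the tightened sets are $\tilde{\mathbb U}=\mathbb U\ominus\mathcal B_\tau$ and $\tilde{\mathbb Y}=\mathbb Y\ominus\mathcal B_\tau$. The neuron activations are not constrained.

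### 5.2 Tube-based NMPC design

Set $\tilde x^-(0)=\hat x_0$ and $\tilde x^-(k)=f(\tilde x(k-1),\tilde u(k-1))$. Given $\Lambda_x,\Lambda_u\succ0$, the finite-horizon optimal control problem (FHOCP) at time $k$ is

$$
\begin{aligned}
\min\quad&\sum_{l=0}^{N-1}\big(\|\tilde x_l\|^2_{\Lambda_x}+\|\tilde u_l\|^2_{\Lambda_u}\big)+\|\tilde x_N\|^2_{P_{\rm f}}\\
\text{subject to}\quad&\tilde x_0\in\operatorname{conv}\{\hat x(k),\tilde x^-(k)\},\\
&\tilde x_{l+1}=f(\tilde x_l,\tilde u_l),\quad\tilde u_l\in\tilde{\mathbb U},\quad C\tilde x_l\in\tilde{\mathbb Y}\qquad(0\le l<N),\\
&\tilde x_N\in\mathbb X_{\rm f}.
\end{aligned}\tag{10}
$$

The interpolated initial state is borrowed from [13]. Let $(\tilde x(k),\tilde u(k))$ be the first pair of an optimal solution. The plant input is

$$
u(k)=\tilde u(k)+K(\hat x(k)-\tilde x(k))+R_i\,a_{k-t_i}\tag{11}
$$

in period $i$. For $k<t_0$ the last term is omitted.

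### 5.3 Terminal ingredients

As in [14], take $P_{\rm f}\succ0$ with $A_K^\top P_{\rm f}A_K-P_{\rm f}\prec-\Lambda_x-K^\top\Lambda_uK$. Let $\mathbb X_{\rm f}=\{x:\|x\|^2_{P_{\rm f}}\le\gamma_{\rm f}\}$. For small $\gamma_{\rm f}>0$, the set $K\mathbb X_{\rm f}\times C\mathbb X_{\rm f}$ is interior to $\mathbb U\times\mathbb Y$, and

$$
\|f(x,Kx)\|^2_{P_{\rm f}}-\|x\|^2_{P_{\rm f}}\le-\|x\|^2_{\Lambda_x}-\|Kx\|^2_{\Lambda_u}\qquad(x\in\mathbb X_{\rm f}).
$$

### 5.4 Design procedure

Let $\mathcal R$ be the set of states that the disturbance-free plant can steer into $\mathbb X_{\rm f}$ with $u\in\mathbb U$ and with $Cx$ in the interior of $\mathbb Y$.

No larger region is possible. If a causal law reaches $\mathbb X_{\rm f}$ and respects the constraints for all disturbances of some level $s>0$, then its disturbance-free run shows that $x(0)\in\mathcal R$.

For a compact set $\mathcal X\subset\mathcal R$, the parameters are fixed in this order.

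*Step 1.* Determine $r$ and $\mathbf b$. Choose $K$, and take $\epsilon$ from Proposition 4.

*Step 2.* Choose the terminal ingredients. Then choose $N$ and $\tau$ so that (10) is feasible from every $\tilde x_0\in\mathcal X$.

*Step 3.* Take $T$ large, then $R_0$ small, then $t_0$ large, and finally $\epsilon_0$ small.

### 5.5 Main result

**Theorem 6.** *Let Assumptions 1–4 hold with $r<\infty$, and let $\mathcal X\subset\mathcal R$ be compact. There exist parameters as in Steps 1–3 and constants $s_0,c>0$, $\lambda\in(0,1)$, all independent of $s$, with the following property.*

*If $s\le s_0$, $\hat x_0\in\mathcal X$ and $\|x(0)-\hat x_0\|\le\epsilon_0$, then under (11), for all $k\ge0$:*

- *the estimation problem (6) and the FHOCP (10) are feasible;*
- *$(u(k),y(k))\in\mathbb U\times\mathbb Y$;*
- *the closed loop satisfies*

$$
\|x(k)-\bar x\|+\|u(k)-\bar u\|+\|y(k)-\bar y\|\le c\,\big(\lambda^k+s^{1/r}\big).\tag{12}
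$$

*If, moreover, $(\bar A,C)$ has no unobservable eigenvalue on the unit circle, then $\varrho^\star(s)=\Theta(s^{1/r})$ as $s\to0$, so the tube in (12) is within a constant factor of the optimum (3).*

## 6 Examples

The examples are written in the original coordinates and have the form

$$
x_1^+=u+\psi(x_2,u)+\xi_1,\qquad x_2^+=2x_2+u+\xi_2,\qquad y=x_1+\eta.
$$

At an equilibrium, $\bar x_2=-\bar u$. The matrix $\bar A$ has eigenvalues $0$ and $2$, and Assumption 4 holds. Setpoints are taken in the interior of the constraints, and $e_2=(0,1)^\top$.

**Order two persists under perturbations.** Take $\psi=\tanh x_2-x_2/2$, so that $\bar y=\frac32\bar u-\tanh\bar u$. The unstable eigenvector is $(\alpha/2,1)^\top$, with $\alpha=\operatorname{sech}^2\bar u-\frac12$. Detectability fails exactly when $|\bar u|=\operatorname{arcosh}\sqrt2$, that is, when $|\bar y|=y^\star\approx0.615$.

At these points $\Gamma_2(\mathbf u)e_2$ has the nonzero linear term $2\tanh''(\bar x_2)(u_0-\bar u)$, so $r=2$. By Lemma 1(b), the theorem of [1] covers no setpoint with $|\bar y|\ge y^\star$, however small the disturbances. Theorem 6 covers all setpoints. The optimal radius is $\Theta(\sqrt s)$ at $\pm y^\star$ and $\Theta(s)$ elsewhere.

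The sign change of the observed component of the eigenvector and the nonzero linear term both survive small changes of the weights. Setpoints of order two therefore occur on an open set of networks.

**A plant that is blind at rest.** Take $\psi=\tanh(x_2+u)+\tanh(x_2-u)-2\tanh x_2$ and $\bar u=0$. For $u\equiv0$ the unstable state has no influence on the output, so no observer can converge for all inputs. Since $\partial\psi/\partial x_2=-2u^2$ up to higher-order terms, $r=3$. The optimal radius is $\Theta(s^{1/3})$.

**Every order occurs.** For an integer $j\ge2$, take

$$
\psi=\sum_{l=0}^j(-1)^{j-l}\binom jl\tanh\big(u+l(x_2+u)\big)=\tanh^{(j)}(u)\,(x_2+u)^j+O(|x_2+u|^{j+1}).
$$

Here $E_+=\operatorname{span}e_2$, and for $k\ge1$ the sensitivity $\Gamma_k(\mathbf u)e_2$ equals $2^{k-1}\partial\psi/\partial x_2$ evaluated at time $k-1$. Hence $r=j$ at every setpoint with $\tanh^{(j)}(\bar u)\ne0$. The matrix in Theorem 5 has determinant $\mu-2$, so the lower bound on the output applies as well.

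## 7 Conclusions

For smooth RNNs with a stabilisable linearisation and small disturbances and initial errors, tube-based NMPC needs only a finite detectability order $r$. Under the hypotheses of Theorem 5, this order determines the best tube radius, $\Theta(s^{1/r})$. Three questions remain open: computable values of $s_0$ and $\epsilon_0$, the optimal order when unobservable eigenvalues lie on the unit circle, and the case of a non-stabilisable linearisation.

## A Appendix: Proof of the main results

We begin with three lemmas, stated under Assumptions 1, 2 and 4. The first eliminates the stable modes by a Taylor construction familiar from centre manifold theory [15]. The second builds coordinates graded by how hard they are to observe, in analogy with the privileged coordinates used for controllability [16]. The third produces the probing word, using the concatenation idea behind universal inputs [17].

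Choose linear coordinates $x=(\theta,z)$, with $\theta\in\mathbb R^{n_+}$ and $\|\theta\|\le\|x\|$, such that $E_+=\{z=0\}$ and $\bar A=\operatorname{diag}(A_+,A_-)$. Split $f=(f_+,f_-)$ and $\bar B=(B_+,B_-)$ accordingly. Then $A_-$ is Schur, $A_+^{-1}$ has spectral radius at most one, and $(A_+,B_+)$ is controllable.

Fix an integer $Q\ge1$, and $\beta\in(0,1)$ such that $\beta^Q$ exceeds the spectral radius of $A_-$. Let $\mathbb H$ be the Banach space of input histories $\mathbf h=(h_1,h_2,\dots)$ with $\beta^l\|h_l\|\to0$, normed by $\sup_l\beta^l\|h_l\|$. The entry $h_l$ is the input applied $l$ steps ago.

Points of $\Omega=\mathbb H\times\mathbb R^{n_+}$ are written $\omega=(\mathbf h,\theta)$, and product spaces carry the maximum norm. Smooth means $C^\infty$ in the Fréchet sense, and all polynomials are continuous.

**Lemma 7.** *There is a polynomial $\chi:\Omega\to\mathbb R^{n-n_+}$ with $\chi(0)=0$ and $\partial_\theta\chi(0)=0$ such that the maps*

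$$
\iota(\omega)=(\theta,\chi(\omega)),\qquad G(\omega,u)=\big((u,\mathbf h),\,f_+(\iota(\omega),u)\big)
$$

*satisfy*

$$
f(\iota(\omega),u)-\iota(G(\omega,u))=O(\|(\omega,u)\|^{Q+1}).\tag{A.1}
$$

*Moreover, there are a norm $|\cdot|_*$ and $\lambda_1<1$ with the following property. If $x^+=f(x,u)+\xi$, $\mathbf h^+=(u,\mathbf h)$, and $(x,\mathbf h,u,\xi)$ is small, then $\delta=|z-\chi(\mathbf h,\theta)|_*$ obeys*

$$
\delta^+\le\lambda_1\delta+c\big(\|\xi\|+\|(\omega,u)\|^{Q+1}\big).\tag{A.2}
$$

**Proof of Lemma 7.** The linear part of $G$ is $\Lambda(\omega,u)=((u,\mathbf h),A_+\theta+B_+u)$, whatever $\chi$ is. It is an isomorphism from $\Omega\times\mathbb R^m$ onto $\Omega$. The first component of its inverse is

$$
\Pi(\mathbf h,\theta)=\big((h_2,h_3,\dots),\,A_+^{-1}(\theta-B_+h_1)\big).
$$

This operator is block triangular and has spectral radius at most $1/\beta$.

Only the $z$-component of (A.1) needs attention. We cancel its Taylor terms of degrees $d=1,\dots,Q$ in turn. Since $\partial_zf_+(0)=0$, adding a homogeneous polynomial $\chi_d$ of degree $d$ to $\chi$ leaves the lower degrees unchanged. It adds $A_-\chi_d(\omega)-\chi_d(\Lambda(\omega,u))$ to the term $D_d$ of degree $d$. That term is therefore cancelled by

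$$
\chi_d=\sum_{l\ge0}A_-^l\,D_d\circ\Lambda^{-1}\circ\Pi^l .
$$

The series converges uniformly on the unit ball by the choice of $\beta$. For $d=1$ it gives $\chi_1=\sum_lA_-^lB_-h_{l+1}$, which does not depend on $\theta$.

Finally, suppose that all variables have norm at most $\rho$. Then

$$
f(x,u)-f(\iota(\omega),u)=\big(0,\,A_-(z-\chi(\omega))\big)+O(\rho\delta).
$$

Together with (A.1) and the local Lipschitz continuity of $\chi$, this yields

$$
z^+-\chi(\omega^+)=A_-(z-\chi(\omega))+O\big(\rho\delta+\|\xi\|+\|(\omega,u)\|^{Q+1}\big).
$$

Take a norm in which $A_-$ is a contraction, and take $\rho$ small. $\square$

Let $G_k(\omega,\mathbf u)$ be the $k$-step iterate of $G$, and put $Y_k=C\iota\circ G_k$. By (A.1), $Y_k(\omega,\mathbf u)$ and the disturbance-free output of (2) from $\iota(\omega)$ have the same Taylor polynomial of degree $Q$. Identifying $E_+$ with $\mathbb R^{n_+}$, we obtain

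$$
\partial_\theta Y_k(0,\mathbf u)=\Gamma_k(\mathbf u)|_{E_+}+O(\|\mathbf u\|^Q).\tag{A.3}
$$

Below, a bound $O(\|\omega\|^d)$ with $d\le0$ only means boundedness.

**Lemma 8.** *There are smooth local coordinates $(\mathbf h,g)$ on $\Omega$, with $g(0)=0$, and levels $q_1,\dots,q_{n_+}\in\{0,\dots,Q\}$ with the following properties. Write $F=g\circ G$ and $H=C\iota$ in these coordinates, and put $\partial_i=\partial/\partial g_i$. Then*

$$
\partial_iH=O(\|\omega\|^{q_i}),\qquad\partial_iF_l=O(\|(\omega,u)\|^{q_i-q_l}),\tag{A.4}
$$

*and, for $1\le j\le Q$,*

$$
\mathcal N_j\cap E_+=\{e:\ \partial_\theta g_i(0)e=0\text{ whenever }q_i<j\}.\tag{A.5}
$$

*In particular, $\max_iq_i=\min\{r-1,Q\}$ if $n_+\ge1$.*

**Proof of Lemma 8.** The argument has four steps.

*1. A filtration.* For $j\ge0$, let $\mathcal F_j$ consist of the smooth real germs $\varphi$ at $0\in\Omega$ for which there are $k_\varphi$ and $c$ such that

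$$
R^j|\partial_\theta\varphi(\omega)e|\le c\Big(\max_{k\le k_\varphi}\ \sup_{\|\mathbf u\|\le cR}\|\partial_\theta Y_k(\omega,\mathbf u)e\|+R^Q\|e\|\Big)\tag{A.6}
$$

for all small $R>0$, all $\|\omega\|\le R$ and all $e$. These are increasing linear spaces. The components of $H$ belong to $\mathcal F_0$, and every germ belongs to $\mathcal F_Q$.

We claim that, for $\varphi\in\mathcal F_j$, a word $\mathbf b$ of length $k$ and $d\ge0$,

$$
\big[\omega\mapsto\partial_t^d\,\varphi(G_k(\omega,t\mathbf b))|_{t=0}\big]\in\mathcal F_{j+d}.\tag{A.7}
$$

We may assume $d<Q$. Let $\|\omega\|\le R$, $|t|\le R$, and put $\pi(t)=\partial_\theta[\varphi(G_k(\omega,t\mathbf b))]e$. The point $\omega'=G_k(\omega,t\mathbf b)$ has norm at most $cR$. Also, $\partial_\theta G_k\,e=(0,e')$ with $\|e'\|\le c\|e\|$.

Apply (A.6) at $(\omega',e')$ with radius $cR$. Every output from $\omega'$ is an output from $\omega$ under a longer word of norm $O(R)$. Hence $R^j|\pi(t)|$ is bounded by the right side of (A.6) at $(\omega,e)$, with larger constants.

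On $[-R,R]$, the function $\pi$ differs from its Taylor polynomial of degree $Q-1$ by $O(R^Q\|e\|)$. Equivalence of norms on polynomials of that degree gives the same bound for $R^{j+d}|\pi^{(d)}(0)|$. This proves (A.7).

*2. The coordinates.* Put $W_j=\{\partial_\theta\varphi(0):\varphi\in\mathcal F_j\}$. By (A.7) with $d=0$, we have $W_jA_+\subseteq W_j$. Since $A_+$ is invertible, $W_jA_+=W_j$.

The space $W_Q$ contains all covectors. We can thus choose germs $g_i\in\mathcal F_{q_i}$, vanishing at $0$, such that $\{\partial_\theta g_i(0):q_i\le j\}$ is a basis of $W_j$ for each $j$. By the inverse function theorem, $(\mathbf h,g)$ are local coordinates.

Let $\gamma_{\mathbf b}=\frac{\mathrm d}{\mathrm dt}G_k(0,t\mathbf b)|_{t=0}$ be the linearised response to a word. These vectors form a linear subspace, because words can be padded with leading zeros. We show that it is dense, working in the coordinates $(\mathbf h,\theta)$.

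Given $\theta$, steer the linearised system to $A_+^{-k}\theta$ in $n_+$ steps, and then apply $k$ zero inputs. The inputs used grow at most polynomially in $k$ and are discounted by $\beta^k$. So $(0,\theta)$ lies in the closure. All finitely supported histories also occur, and they are dense in $\mathbb H$. This proves density. From now on $\gamma_{\mathbf b}$ is expressed in the new coordinates.

*3. Description of $\mathcal F_j$.* We show that $\varphi\in\mathcal F_j$ if and only if

$$
\partial_i\varphi=O(\|\omega\|^{q_i-j})\quad\text{for all }i.\tag{A.8}
$$

Sufficiency follows from $\partial_\theta\varphi=\sum_i\partial_i\varphi\,\partial_\theta g_i$ and $g_i\in\mathcal F_{q_i}$.

Conversely, let $\varphi\in\mathcal F_j$. Its Taylor polynomial of degree $Q$ is a finite sum of terms, each a homogeneous polynomial in $\mathbf h$ times a monomial in $g$. The Taylor remainder satisfies (A.8). Subtract the remainder and all terms that satisfy (A.8). By sufficiency, what is left, $\varphi_0$, still belongs to $\mathcal F_j$.

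Suppose that $\varphi_0\ne0$, and let $P$ be its homogeneous part of lowest degree $d\ge1$. The terms of $P$ violate (A.8), so there is an index $i$ with

$$
q_i>j+d-1\qquad\text{and}\qquad\partial_iP\not\equiv0.
$$

For every word $\mathbf b$ of length $k$, the chain rule gives

$$
\partial_\theta[\varphi_0(G_k(\omega,t\mathbf b))]_{\omega=0}=t^{d-1}\sum_l\partial_lP(\gamma_{\mathbf b})\,\partial_\theta g_l(0)\,A_+^k+O(t^d).
$$

By (A.7), the coefficient of $t^{d-1}$ lies in $W_{j+d-1}$. It stays there after multiplication by $A_+^{-k}$. Since $q_i>j+d-1$, the choice of basis forces $\partial_iP(\gamma_{\mathbf b})=0$. Density then gives $\partial_iP\equiv0$, a contradiction.

*4. Conclusion.* Applying (A.8) to $H$ gives the first bound in (A.4). By (A.7) and (A.8), for every $b\in\mathbb R^m$ and $d\ge0$,

$$
\partial_t^d\,\partial_iF_l(\omega,tb)|_{t=0}=O(\|\omega\|^{q_i-q_l-d}).
$$

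Thus all Taylor terms of $\partial_iF_l$ of total degree below $q_i-q_l$ vanish. This is the second bound.

Put $D_R=\operatorname{diag}(R^{q_i})$. By (A.4) and Taylor's theorem, at the point $((\mathbf h,g),u)=(R\gamma,Rb)$,

$$
D_R\,\partial_gF\,D_R^{-1}=\mathsf A(\gamma,b)+O(R),\qquad\partial_gH\,D_R^{-1}=\mathsf C(\gamma)+O(R),\tag{A.9}
$$

uniformly for bounded $(\gamma,b)$. Here $\mathsf A$ and $\mathsf C$ are polynomials.

Taking $R=\|\mathbf u\|$ in (A.9) yields $\|\partial_\theta Y_k(0,\mathbf u)e\|\le c\|D_R\partial_\theta g(0)e\|$. With (A.3), this proves the inclusion $\supseteq$ in (A.5). For the other inclusion, let $e\in\mathcal N_j\cap E_+$. Then (A.3) and (A.6) give $R^{q_i}|\partial_\theta g_i(0)e|=O(R^j)$, so $\partial_\theta g_i(0)e=0$ when $q_i<j$. $\square$

We record the structure of $\mathsf A$. Its entry $(l,i)$ is zero if $q_l>q_i$, and is homogeneous of degree $q_i-q_l$ otherwise. Hence $\mathsf A(\gamma,b)$ is block triangular and $\mathsf A(0,0)$ is block diagonal. The diagonal blocks are those of $\partial_gF(0)$, which is block triangular by (A.4) and similar to $A_+$. It follows that:

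- $\mathsf A(\gamma,b)$ is always invertible;
- by (A.5) with $j=1$, the blocks of positive level have only unobservable eigenvalues of $(\bar A,C)$.

**Lemma 9.** *Let $r<\infty$ and $Q=r$. There exist a word $\mathbf b$ of length $T_0$ and constants $\epsilon_1\in(0,1)$, $c>0$ such that the following holds for all small $R$. If $\omega=(\mathbf h,\theta)$ and $\omega'=(\mathbf h,\theta')$ have norm at most $\epsilon_1R$, and $\|\mathbf u-R\mathbf b\|\le\epsilon_1R$, then*

$$
R^{r-1}\|\theta-\theta'\|\le c\max_{k<T_0}\|Y_k(\omega,\mathbf u)-Y_k(\omega',\mathbf u)\|.
$$

**Proof of Lemma 9.** The case $n_+=0$ is trivial. For a word $\mathbf b$ and a point $\gamma_0$, let $\gamma_k$ be the trajectory of the linearisation of $G$. Let $\mathcal O(\gamma_0,\mathbf b)$ be the observability matrix, over the length of the word, of the system

$$
\Delta_{k+1}=\mathsf A(\gamma_k,b_k)\Delta_k\quad\text{with output}\quad\mathsf C(\gamma_k)\Delta_k.
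$$

*1. Finitely many words suffice.* Fix $\Delta$, and define $e$ by $D_R\partial_\theta g(0)e=\Delta$. Since all $q_i\le r-1$, we have $R^Q\|e\|=O(R)$. Apply (A.6) to each $g_i$ at $\omega=0$ and let $R\to0$, using (A.9). We find that $\Delta=0$ whenever $\mathcal O(0,\mathbf b)\Delta=0$ for all words. Hence there are finitely many test words whose matrices $\mathcal O(0,\cdot)$ have no common nonzero kernel vector.

*2. One word suffices.* Let $\mathbf b$ maximise the rank of $\mathcal O(0,\mathbf b)$, and suppose that this rank is below $n_+$. All the relevant minors are polynomials in $t$. So, for all but finitely many $t$, the matrix $\mathcal O(0,t\mathbf b)$ has the same rank, and the test matrices $\mathcal O(t\gamma_{\mathbf b},\cdot)$ still have no common nonzero kernel vector.

Fix such a $t$ and a nonzero vector in $\ker\mathcal O(0,t\mathbf b)$. Because $\mathsf A$ is invertible, this vector is still nonzero at the end of the word, and one of the test words detects it. Appending that word to $t\mathbf b$ increases the rank, a contradiction. Thus $\mathcal O(0,\mathbf b)$ is injective.

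*3. Finite differences.* Let $g(k)$ and $g'(k)$ be the coordinates of the trajectories of $G$ from $\omega$ and $\omega'$. Their histories coincide. Put $\Delta_k=D_R(g(k)-g'(k))$.

After division by $R$, both trajectories lie within $O(\epsilon_1+R)$ of the trajectory $\gamma_k$ with $\gamma_0=0$. Integrating (A.9) along the segments joining them shows that the stacked output differences equal

$$
\big(\mathcal O(0,\mathbf b)+O(\epsilon_1+R)\big)\Delta_0.
$$

For small $\epsilon_1$ and $R$ this matrix is uniformly injective. Finally, $\|\Delta_0\|\ge R^{r-1}\|g(0)-g'(0)\|$, and the change of coordinates is locally bi-Lipschitz. $\square$

**Proof of Lemma 1.** (a) Since $\Gamma_k(0)=C\bar A^k$, the space $\mathcal N_1$ is the unobservable subspace.

(b) We use the notation and equation numbers of [1]. For $v\in\mathcal V(H_{\rm o})$, the linear relation $\Delta q=\Xi\Delta v$ with $\Xi=I-\Sigma(v)$ satisfies the sector condition. Inequality (6a) of [1] then provides a quadratic Lyapunov function for $A(v)-(L-B_\sigma\Xi\tilde L)C$. Hence $(A(v),C)$ is detectable. Assumption 7 of [1] places $\bar v$ in both locality boxes. The same argument applied to (11a) of [1] at $\bar v$ shows that $\bar A+\bar BK$ is Schur.

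(c) Consider row vectors $\phi(x,t)$ of $n$ polynomials, modulo terms of degree at least $j$. They form a space of dimension $n\binom{n+j}{j-1}$. On it define the linear operators

$$
(\mathcal L_b\phi)(x,t)=\phi(f(x,tb),t)\,\partial_xf(x,tb).
$$

Modulo $t^j$, the matrix $\Gamma_k(t\mathbf b)$ equals $\mathcal L_{b_0}\cdots\mathcal L_{b_{k-1}}C$ evaluated at $x=0$. The span of the rows of such products of length at most $k$ grows strictly with $k$ until it becomes constant. This gives the bound. $\square$

**Proof of Proposition 2.** By analyticity, $e\in\bigcap_j\mathcal N_j$ if and only if $\Gamma_k(\mathbf u)e=0$ for all words. Every $A(v)$ leaves $\mathcal H$ invariant, so $\mathcal H\subseteq\bigcap_j\mathcal N_j$.

Conversely, take $e\in\bigcap_j\mathcal N_j$. Let $\mathcal S\subseteq\ker C$ be the span of the vectors $e'=A(v(k-1))\cdots A(v(0))e$ over all words, including the empty one. Appending one more input $u$ shows that, for suitable constants $d_i$,

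$$
A_xe'+\sum_i\operatorname{sech}^2(d_i+\tilde B_iu)\,B_\sigma^{(i)}\tilde A_ie'\in\mathcal S\qquad\text{for all }u.
$$

Choose $u_0$ such that the numbers $|\tilde B_iu_0|$ are positive and distinct. Along $u=tu_0$, the functions $\operatorname{sech}^2(d_i+\tilde B_iu)$ decay at distinct exponential rates. Together with the constant function they are therefore linearly independent. It follows that $A_xe'$ and each $B_\sigma^{(i)}\tilde A_ie'$ lie in $\mathcal S$, and so $\mathcal S\subseteq\mathcal H$.

The decreasing subspaces $\mathcal N_j$ thus eventually equal $\mathcal H$. Hence $r<\infty$ if and only if $\mathcal H\cap E_+=\{0\}$, which is the first assertion.

For the second, we use the criterion in Step 1 of the proof of Theorem 5, which needs no assumption on the plant. Consider a disturbance-free run with $\|x\|+\|u\|\le\rho$. Add a single nonzero disturbance, of norm at most $s$, in the strictly unstable subspace of $\bar A|_{\mathcal H}$. By the mean value theorem, the difference $e$ between the two runs remains in $\mathcal H$. Their measurements and inputs therefore coincide.

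If the second state stayed in $\mathcal B_\rho$, we would have $e^+=(\bar A+O(\rho))e$ on $\mathcal H$. Split $e=e_{\rm u}+e_{\rm c}$ into its strictly unstable part and the complementary spectral part. Choose norms and $\mu_1>\mu_2>1$ such that $|\bar Ae_{\rm u}|\ge\mu_1|e_{\rm u}|$ and $|\bar Ae_{\rm c}|\le\mu_2|e_{\rm c}|$. For small $\rho$, independent of $s$, the cone $|e_{\rm c}|\le|e_{\rm u}|$ is invariant and $|e_{\rm u}|$ grows geometrically in it. This is a contradiction, so $\varrho^\star(s)\ge\rho$. $\square$

**Proof of Proposition 3.** Take $Q=r$, and take $\beta$, $\mathbf b$, $\epsilon_1$ as above. Choose $T_1\ge T_0$ with $2^r\lambda_1^{T_1}\le1/2$. The constants below may depend on $T$ and $c_u$, but not on $R_0$, $s$, $t_0$ or $i$.

For $i=0$, the claim follows from (7) and the Lipschitz continuity of $f$. Let $i\ge1$, and let $\mathbf h(l)$ be the history of the inputs applied since $t_0$, padded with zeros. For a solution $\zeta$ of (6), define $\omega(l)$ and $\delta(l)$ as in Lemma 7, and put $d_j=\delta(t_j)/R_j^r$.

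Consider a period $j<i$ inside the window. By (6) and (8), the quantities $\zeta$, $\omega$ and $u$ are $O(R_j)$ during that period. Since $s\le R_0R_j^r$, inequality (A.2) gives

$$
\delta(t_{j+1})\le\lambda_1^T\delta(t_j)+cR_0R_j^r,\qquad\text{hence}\qquad d_{j+1}\le\tfrac12d_j+cR_0.
$$

If the window starts at $0$, then $\mathbf h(t_0)=0$ and (7) give $d_0\le cR_0$. Otherwise $d_{i-N_{\rm o}}\le c/s$, and $2^{-N_{\rm o}}/s\le s\le R_0$. In both cases $d_{i-1}\le cR_0$.

Put $R=R_{i-1}$, and let $\mathbf u$ consist of the first $T_0$ inputs of period $i-1$. By (6a) and (A.1), for $l<T_0$,

$$
\|y(t_{i-1}+l)-Y_l(\omega(t_{i-1}),\mathbf u)\|\le c\big(s+\delta(t_{i-1})+R^{r+1}\big)\le cR_0R^r.
$$

The same holds for a second solution $\zeta'$. By (6b) and (8), Lemma 9 applies and gives $\|\theta-\theta'\|\le cR_0R$ at time $t_{i-1}$. The bounds on $\delta$ and $\delta'$ then give $\|\zeta(t_{i-1})-\zeta'(t_{i-1})\|\le cR_0R$.

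Propagating this estimate through (6a) for fewer than $2T$ steps, and using $R\le2R_i$, proves the claim. $\square$

**Proof of Proposition 4.** Define $x^a_0=0$, $x^a_{l+1}=A_Kx^a_l+\bar Ba_l$ and $u^a_l=Kx^a_l+a_l$. Then $u^a_l=b_l$ for $l<T_0$. Choose $c_1\ge1$ and $\lambda_2\in[\beta,1)$ such that

$$
\|A_K^l\|+\|KA_K^l\|+\|x^a_l\|+\|u^a_l\|\le c_1\lambda_2^l\qquad(l\ge0).
$$

Set $\epsilon=\epsilon_1/(2c_1)$ and $c_u=c_1+1$. Take $T_2\ge T_1$ with $c_1\lambda_2^{T_2}\le\epsilon/4$.

We prove the following by induction on $i$: the bound $\|x(t_j)\|\le\epsilon R_j$ and the first line of (8) hold for $j\le i$, and the other two lines hold for $j<i$. For $i=0$ this follows from (7) when $R_0\le\epsilon$.

Assume the statement for $i$. The true trajectory then solves (6) throughout period $i$. Proposition 3 gives $\|\hat x-x\|\le c_{\rm o}R_0R_i$, so

$$
u(t_i+l)=Kx(t_i+l)+R_ia_l+O(R_0R_i).
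$$

By Lipschitz continuity, $x$ and $u$ are $O(R_i)$ during the period. The linearisation error is therefore $O(R_i^2)$. Since also $s\le R_0R_i$,

$$
\begin{aligned}
x(t_i+l)&=A_K^lx(t_i)+R_ix^a_l+O(R_0R_i)&&(l\le T),\\
u(t_i+l)&=KA_K^lx(t_i)+R_iu^a_l+O(R_0R_i)&&(l<T).
\end{aligned}
$$

The constants do not depend on $R_0$, $s$, $t_0$ or $i$. Take $R_0$ so small that both remainders are at most $\epsilon R_i/4$. Then

$$
\|x(t_i+l)\|,\ \|u(t_i+l)\|\le(c_1\lambda_2^l+\epsilon/4)R_i.
$$

This gives the asserted bounds, the third line of (8) for $j=i$, and $\|x(t_{i+1})\|\le\epsilon R_i/2\le\epsilon R_{i+1}$. The second line holds because $c_1\epsilon+\epsilon/4\le\epsilon_1$.

It remains to check the first line for $j=i+1$. The inputs of period $i$ contribute at most $(c_1\lambda_2^T+\epsilon/4)R_i\le\epsilon_1R_{i+1}$. Earlier inputs contribute at most $\beta^T\epsilon_1R_i\le\epsilon_1R_{i+1}$. $\square$

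**Proof of Theorem 5.** For $j=1$, choosing at each step the better sign of a fixed disturbance of norm $s$ gives $\|x(k)\|\ge s$ for $k\ge1$. For $j\ge2$ we proceed in three steps. A fourth treats the output.

*1. One excursion suffices.* Fix $\rho>0$. Consider runs that are disturbance-free and satisfy $\|x\|+\|u\|\le\rho$ for all $k\ge k_0$. Suppose that each such run can be modified, by admissible disturbances acting from $k_0$ on, so that $\|x\|\ge\rho$ at some later time. We claim that $\varrho^\star(s)\ge\rho$.

Otherwise, some law and initial state give $\overline{\lim}(\|x\|+\|u\|)<\rho$ on every run. Start with zero disturbances, produce an excursion, set the subsequent disturbances to zero, and repeat with a larger $k_0$. The limiting disturbance is admissible and causes infinitely many excursions, a contradiction.

*2. A difference that decays backwards in time.* Take $Q=j$ and put $q=\max_iq_i$. By Lemma 8, $j-1\le q\le j$. Let $\rho=\kappa'R$, where $\kappa'\le\kappa$ are small constants fixed below.

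Consider a run as in Step 1, and record its input history from $k_0$. By (A.2) there is $k_1>k_0$ such that $\delta(k)=O(R^{Q+1})$ for $k\ge k_1$. For these times,

$$
g(k+1)=F(\mathbf h(k),g(k),u(k))+O(R^{Q+1}),\qquad y(k)=H(\mathbf h(k),g(k))+O(R^{Q+1}).\tag{A.10}
$$

Let $\mathsf P$ be the projection onto the coordinates of positive level, and let $\mathsf A_1$ be the corresponding part of $\mathsf A(0,0)$. Its eigenvalues are unobservable and have modulus at least one, hence greater than one by hypothesis. Choose a norm $|\cdot|$ in which $\mathsf A_1^{-1}$ has operator norm $\lambda_3<1$.

On the ball $\{\Delta=\mathsf P\Delta:\ |\Delta|\le\kappa R^{q+1}\}$ define

$$
\Theta_k(\Delta)=D_R\big[F(\mathbf h(k),g(k)+D_R^{-1}\Delta,u(k))-F(\mathbf h(k),g(k),u(k))\big].
$$

All arguments of $F$ are $O(\kappa R)$. By (A.9), $\mathsf P\Theta_k(\Delta)=\mathsf A_1\Delta+\mathcal E_k(\Delta)$, where $\mathcal E_k(0)=0$ and $\mathcal E_k$ has Lipschitz constant at most $\vartheta=c(\kappa+R)$. Fix $\kappa$, and restrict $R$, so that $\lambda_3(1+\vartheta)<1$.

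Take $k_2>k_1$. Let $\Delta(k_2)$ lie on the boundary of the ball and point along a coordinate of level $q$. Given $\Delta(k+1)$, the map

$$
\Delta\mapsto\mathsf A_1^{-1}\big(\Delta(k+1)-\mathcal E_k(\Delta)\big)
$$

is a contraction of the ball of radius $|\Delta(k+1)|$. Its fixed point $\Delta(k)$ satisfies

$$
\mathsf P\Theta_k(\Delta(k))=\Delta(k+1),\qquad|\Delta(k)|\le\lambda_3(1+\vartheta)|\Delta(k+1)|.\tag{A.11}
$$

*3. A second run with the same measurements.* For $k_1\le k\le k_2$, let $\omega'(k)$ have coordinates $(\mathbf h(k),g(k)+D_R^{-1}\Delta(k))$, and put $x'(k)=\iota(\omega'(k))$.

By (A.10) and (A.11), $\omega'$ obeys the dynamics $G$ up to two errors. One is $O(R^{Q+1})$. The other is $(I-\mathsf P)\Theta_k(\Delta(k))$, which lies in the coordinates of level zero, is not amplified by $D_R^{-1}$, and is $O(R^{q+1})$. Using (A.1) and (A.9), we obtain

$$
x'(k+1)-f(x'(k),u(k))=O(R^j),\qquad y(k)-Cx'(k)=O(R^j).
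$$

For $k_2$ large enough, (A.11) also gives $x'(k_1)-x(k_1)=O(R^j)$. This difference can be supplied by $\xi(k_1-1)$.

All the constants depend only on the plant. With $R=(s/c)^{1/j}$ for a suitable $c$, the sequence $x'$ is therefore an admissible run with the same measurements, and hence with the same inputs.

At time $k_2$ the coordinates $g$ of the two runs differ by a fixed multiple of $\kappa R$. Thus $\|x'(k_2)-x(k_2)\|\ge c_2\kappa R$ for some $c_2>0$. With $\kappa'=\min\{\kappa,c_2\kappa/2\}$ we get $\|x'(k_2)\|\ge\rho$. Step 1 now gives $\varrho^\star(s)\ge\kappa'(s/c)^{1/j}$.

*4. The output.* For $r=1$, the noise $\eta$ alone can force $\|y\|\ge s$. Let $r\ge2$. On the unit circle, the matrix in the statement has a rational left inverse without poles, so the Laurent coefficients of this inverse are summable. Every bounded sequence $(x,u)$ therefore satisfies

$$
M:=\overline{\lim}(\|x\|+\|u\|)\le c\,\overline{\lim}\big(\|x^+-\bar Ax-\bar Bu\|+\|Cx\|\big).
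$$

For a run with $M\le\rho_0$, the right side is at most $c(s+M^2+\overline{\lim}\|y\|)$. If $\rho_0$ is small, it follows that $M\le2c(s+\overline{\lim}\|y\|)$. By Step 3, some run has $M$ at least a fixed multiple of $s^{1/r}$. Since $s=o(s^{1/r})$, the claim follows. $\square$

**Proof of Theorem 6.** We treat the nominal problem, the initial transient and the probing phase in turn.

*1. Initial feasibility.* From any point of $\mathcal X$, prolong an admissible input sequence by the law $u=Kx$ until the state is interior to $\mathbb X_{\rm f}$. Scaling the inputs slightly towards zero makes them interior to $\mathbb U$ and preserves the strict output and terminal constraints. By continuity, the same inputs satisfy all constraints with a positive margin from a neighbourhood of that point.

Finitely many such neighbourhoods cover $\mathcal X$, and $\mathbb X_{\rm f}$ is invariant under $u=Kx$. We obtain common values of $N$ and $\tau$, for which also $K\mathbb X_{\rm f}\subseteq\tilde{\mathbb U}$ and $C\mathbb X_{\rm f}\subseteq\tilde{\mathbb Y}$. The optimal cost $V(0)$ is bounded uniformly on $\mathcal X$.

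*2. The nominal trajectory.* Whatever the new estimate is, the previous solution, shifted and completed by $u=Kx$, is feasible for (10). Hence

$$
V(k+1)\le V(k)-\|\tilde x(k)\|^2_{\Lambda_x}-\|\tilde u(k)\|^2_{\Lambda_u}.
$$

Moreover, $V(k)\le c\|\tilde x(k)\|^2$. Inside $\mathbb X_{\rm f}$ this follows from the terminal inequality, and outside it from $V(k)\le V(0)$. Therefore there are $c_3$ and $\lambda_4<1$, independent of the parameters in Step 3 of the design, such that

$$
\|\tilde x^-(k)\|+\|\tilde u(k)-K\tilde x(k)\|\le c_3\lambda_4^k.\tag{A.12}
$$

*3. The parameters.* Take $T\ge T_2$ with $\lambda_4^T\le1/2$. Take $R_0$ small enough for Proposition 4, and such that $\mathcal B_{c_uR_0}\subseteq\mathbb U$ and $\mathcal B_{(\|C\|c_u+1)R_0}\subseteq\mathbb Y$. Then take $t_0$ with $c_3\lambda_4^{t_0}\le R_0^{r+1}/2$.

*4. Times before $t_0$.* The true trajectory solves (6) for $k<t_0$. Up to time $t_0$, any solution of (6a), (6c) differs from it by at most $c(\epsilon_0+s)$, where $c$ now depends on $t_0$. By (10) and (11),

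$$
\|\hat x(k)-\tilde x(k)\|\le\|\hat x(k)-\tilde x^-(k)\|,
$$

$$
\|x(k+1)-\tilde x^-(k+1)\|\le c\big(\|x(k)-\hat x(k)\|+\|\hat x(k)-\tilde x(k)\|\big)+s.
$$

By induction, all these differences are at most $c(\epsilon_0+s)$ for $k<t_0$. Choose $\epsilon_0$ and $s_0\le R_0^{r+1}$ so small that:

- $\|u-\tilde u\|\le\tau$ and $\|y-C\tilde x\|\le\tau$ for $k<t_0$;
- every solution of (6a), (6c) is within $R_0^{r+1}/2$ of $\tilde x^-(t_0)$ at time $t_0$.

The constraints then hold before $t_0$, and (A.12) gives (7).

*5. Times from $t_0$ on.* Law (11) has the form (9) with $\upsilon=\tilde u-K\tilde x$. By (A.12), $\|\upsilon\|\le2^{-i}R_0^{r+1}\le R_0R_i$ in period $i$. Proposition 4 gives feasibility of (6) and $\|x\|,\|u\|\le c_uR_i$. The constraints hold by the choice of $R_0$.

Together with (5) and the uniform boundedness of the first $t_0$ steps, this proves (12) with $\lambda=2^{-1/T}$. Finally, (12) with $\mathcal X=\{0\}$ gives $\varrho^\star(s)\le cs^{1/r}$, and Theorem 5 with $j=r$ gives the matching lower bound. $\square$
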